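# Optimal Convex Recovery from Saturated Measurements by Linear Loss and the Minimax Concave Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear loss was introduced for saturated measurements as a cheap substitute for consistency constraints. We prove that, together with the minimax concave penalty (MCP), it is optimal. For Gaussian sensing and any sparse signal with distinct nonzero magnitudes, we find the sharp number of measurements that convex decoding needs for exact recovery, minimized over all convex losses and all symmetric convex penalties. Linear loss with MCP attains this threshold and is stable under noise. In the noise-free case, one convex program finds its global minimizer. For Gaussian amplitudes and a small unsaturated fraction $p$, the threshold is $6^{1/3}p^{-2/3}K\log(N/K)$ to leading order, while convex consistency methods need order $p^{-3}K\log(N/K)$. Among all stable decoders the optimal order is $p^{-1/3}K\log(N/K)$, and a polynomial-time algorithm attains it.

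## I. Introduction

A detector with a limited range reports only the sign of an input that exceeds the range. For a $K$-sparse signal $\bar x\in\mathbb R^N$, sensing vectors $\phi_i$ and noise $n_i$, the observations are
$$y_i=\operatorname{clip}(\phi_i^\top\bar x+n_i),\qquad \operatorname{clip}(z)=\max\{-\tau,\min\{\tau,z\}\}.$$
The $M$ rows of the sensing matrix $\Phi$ fall into two groups:

1. The $M_1$ unsaturated rows $\Phi_1$, whose values $y_1$ are observed.
2. The $M_2$ saturated rows $\Phi_2$, for which only the signs $s_2$ are observed.

Other vectors in $\mathbb R^M$ are split in the same way.

The classical methods either reject the saturated rows or ask for consistency with them, through hard constraints or the hinge loss [2]–[6]. Exact recovery by $\ell_1$ minimization is known for signals of bounded magnitude [5]. For small $\tau$, order $\tau^{-1}\log(1/\tau)K\log(eN/K)$ measurements determine all sparse vectors in the unit ball stably. For effectively sparse vectors, $\tau^{-3}$ replaces $\tau^{-1}$ [7]. These guarantees all require at least order $K\log(N/K)$ unsaturated measurements, so they do not show that the saturated ones can replace them.

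He, Huang, Liu and Yan [1] proposed the linear loss $-s_2^\top\Phi_2x$ of one-bit compressive sensing [8], with nonconvex penalties and a norm constraint. Their aim was speed, and their error bound stays positive even without noise. Earlier experiments [4] had suggested that a nonzero slope on the consistent side can improve on the hinge loss. It remained open how much the saturated measurements can contribute, and which loss and penalty make the best use of them.

We answer these questions for a fixed signal. Theorem 1 gives a threshold above which linear loss with MCP recovers the signal. Theorem 2 shows that every convex decoder fails below the same threshold, even one designed with knowledge of the amplitudes. Theorem 3 finds the optimal order when convexity is dropped.

Several ingredients are known. Gaussian comparison [9], [10] and descent cones [11] are the usual tools for sharp thresholds, and Stojnic [12] obtained converses by applying the comparison to a dual problem. A linear term built from prior information can lower the $\ell_1$ threshold [13]. Barriers for all symmetric convex penalties were proved for linear measurements in [14]. Dualizing the norm constraint to handle MCP comes from the pure one-bit problem [15], [16]. MCP plus a quadratic is the reverse Huber function [17]. Message passing with a known prior is a different approach, analyzed for sublinear sparsity in [18].

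## II. The Sharp Threshold for Convex Recovery

Write $\|\cdot\|$ for the Euclidean norm. The MCP with concavity one is
$$f_\nu(x)=\sum_{j=1}^N\begin{cases}\nu|x_j|-x_j^2/2,&|x_j|\le\nu,\\ \nu^2/2,&|x_j|>\nu.\end{cases}$$
For noise level $\sigma$, we study the model of [1] with its least-squares term written as a constraint:
$$\min_x\ f_\nu(x)-\gamma s_2^\top\Phi_2x\quad\text{s.t.}\quad\|\Phi_1x-y_1\|\le2\sigma\sqrt{M_1},\quad\|x\|\le1.\tag{1}$$
The function $F_\nu(x)=f_\nu(x)+\|x\|^2/2$ is convex. Its partial derivative at $x_j\ne0$ is $\operatorname{sign}(x_j)\max\{\nu,|x_j|\}$. Hence (1) has the convex Lagrangian relaxation
$$\min_x\ F_\nu(x)-\gamma s_2^\top\Phi_2x\quad\text{s.t.}\quad\|\Phi_1x-y_1\|\le2\sigma\sqrt{M_1}.\tag{2}$$

A **convex decoder** minimizes $H_y(x,\Phi x)$, where $H_y:\mathbb R^N\times\mathbb R^M\to\mathbb R\cup\{+\infty\}$ is convex and invariant under signed permutations of $x$. The function may depend measurably on $y$, and may depend on $\bar x$, but not otherwise on $\Phi$. This covers every convex loss combined with symmetric convex penalties and constraints, including (2).

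The decoder *recovers* $\bar x$ if $\bar x$ is its unique minimizer. It is *consistent* if $H_y(\bar x,(y_1,z))$ is constant on $\{z:(s_2)_iz_i>\tau\text{ for all }i\}$. Rejection, hard constraints and the hinge loss are all consistent.

**Assumption 1.** The signal is fixed, $\|\bar x\|=1$, and its support $T$ has size $K<N$. The entries of $\Phi$ are independent $\mathcal N(0,1)$, and $n\sim\mathcal N(0,\sigma^2\mathrm{Id})$ is independent of $\Phi$.

**Assumption 2.** The magnitudes $|\bar x_j|$, $j\in T$, are distinct.

For $Z\sim\mathcal N(0,1)$, put
$$p=\mathbb P(|Z|<\tau),\qquad\mu=\mathbb E\big[|Z|\,\big|\,|Z|\ge\tau\big],\qquad I_0=\mathbb E[Z^2;|Z|<\tau],$$
$$I=I_0+(1-p)\mu^2,\qquad\kappa=I-p.$$
Integration by parts gives $I_0=p-(1-p)\mu\tau$. Thus $\kappa=(1-p)\mu(\mu-\tau)>0$ and $I_0<p<I\le1$. With $\psi(t)=\mathbb E(|Z|-t)_+^2$, define
$$\Delta(k)=\min_{t\ge0}\big\{K+kt^2+(N-K)\psi(t)\big\}.$$
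The number $\Delta(K)$ is the usual $\ell_1$ threshold without saturation [11]. We will show that the best convex decoder replaces its argument by
$$K_*=\min_{\alpha\ge0}\Big\{\sum_{j\in T}(1-\alpha|\bar x_j|)_+^2+\frac p\kappa\alpha^2\Big\}.$$
The minimizer is $\alpha_*=1/\nu_*$, where
$$\sum_{j\in T}|\bar x_j|\,(\nu_*-|\bar x_j|)_+=p/\kappa.\tag{3}$$
For comparison, set
$$K_1=K-\frac\kappa I\|\bar x\|_1^2,\qquad K_0=K+\Big(\frac p{I_0}-1\Big)\|\bar x\|_1^2.$$
Dropping the positive parts in $K_*$ gives $K_1$, so $K_*\le K_1<K<K_0$.

Let $P$ be the projection onto $\bar x^\perp$, and let $g=\Phi\bar x$. We can write $\Phi=g\bar x^\top+GP$, where $G$ is standard Gaussian and independent of $(g,n)$. The vector $u_T$ equals $u$ on $T$ and is zero elsewhere. Expanding the square gives
$$\|Pu_T\|^2+\frac pI\langle u,\bar x\rangle^2=\|u_T-a\bar x\|^2+\frac p\kappa a^2,\qquad a=\frac\kappa I\langle u,\bar x\rangle.\tag{4}$$

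The first lemma is Gordon's inequality [9], in the form given in [10].

**Lemma 1.** Let $A,h,h'$ be independent and standard Gaussian. Let $S,S'$ be compact subsets of unit spheres, and let $\chi$ be continuous. Put
$$V=\min_{v\in S}\max_{v'\in S'}\{\langle v',Av\rangle+\chi(v,v')\},\qquad V'=\min_{v\in S}\max_{v'\in S'}\{\langle h,v\rangle+\langle h',v'\rangle+\chi(v,v')\}.$$
Then $\mathbb P(V<r)\le2\,\mathbb P(V'\le r)$ for every $r$.

**Lemma 2.** Condition on $(g,n)$, with $g_1\ne0$. Let $u$ be supported on $T'\supseteq T$. Let $w\in\mathbb R^M$ satisfy $w_1\in\mathbb Rg_1$ and $\langle w,g\rangle=\langle u,\bar x\rangle$. Suppose that, for some $t\ge0$ and $\zeta>0$,
$$|T'|+(N-|T'|)\psi(t)+t^2\big(\|Pu\|^2+M_1\|w\|^2\big)\le(1-\zeta)M_1.\tag{5}$$
Then, with probability at least $1-Ce^{-cM_1}$, every $d$ with
$$\langle u,d\rangle+\|d_{T'^c}\|_1\le\langle w_2,\Phi_2d\rangle\tag{6}$$
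satisfies
$$\sqrt{M_1}\,\|Pd\|+\|g_1\|\,|\langle\bar x,d\rangle|\le C\|\Phi_1d\|.$$
Here $c,C>0$ depend only on $\zeta$.

Call $u$ *aligned* if the numbers $u_j\operatorname{sign}(\bar x_j)$, $j\in T$, are nondecreasing in $|\bar x_j|$ and are all at least $\|u_{T^c}\|_\infty$.

**Lemma 3.** Suppose Assumption 2 holds, $\Delta\ge K$ and $0<\delta<1$. Let $h\in\mathbb R^N$ be standard Gaussian. With probability at least $1-Ce^{-c\Delta}$, every aligned $u$ satisfies
$$\|Ph-Pu\|^2\ge K+\|Pu_T\|^2+\min\{(N-K)\psi(t),\Delta\}-\delta(3\Delta+\|u_T\|^2),$$
where $t=\|u_{T^c}\|_\infty$. Here $c,C>0$ depend only on $\delta$.

Lemmas 2 and 3 are proved in the Appendix. In the next two theorems $\varepsilon\in(0,1)$, and the positive constants $\delta,c,C$ depend only on $\tau$ and $\varepsilon$.

**Theorem 1.** Suppose Assumption 1 holds, $\sigma\le\delta$, and
$$M\ge(1+\varepsilon)\,\Delta(K_*)/p.$$
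Let $\nu$ and $\gamma$, possibly depending on $y$, be within a factor $1\pm\delta$ of $\nu_*$ and $\mu/(\kappa M)$. With probability at least $1-Ce^{-cM}$, every global minimizer $\hat x$ of (1) or (2) satisfies
$$\|\hat x-\bar x\|\le C\sigma.$$
In particular, when $\sigma=0$, both problems have the unique solution $\bar x$.

*Proof.* Fix a small $\delta'>0$. The quantities $M_1$, $M_2$, $\|g_1\|^2$ and $\langle s_2,g_2\rangle$ are sums of independent sub-exponential terms. Their means are continuous in $\sigma$, and at $\sigma=0$ they equal
$$pM,\qquad(1-p)M,\qquad I_0M,\qquad(1-p)\mu M.\tag{7}$$
If $\delta\le\delta'$ is small, Bernstein's inequality puts each quantity within a factor $1\pm\delta'$ of its value in (7), with probability at least $1-Ce^{-cM}$.

The probability that row $i$ is unsaturated decreases with $|n_i|$, so $\mathbb E[n_i^2\mid i\text{ unsaturated}]\le\sigma^2$. Bernstein's inequality therefore also gives $\|n_1\|\le2\sigma\sqrt{M_1}$, which makes $\bar x$ feasible. Condition on $(g,n)$ satisfying these bounds.

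Write $\hat x=\bar x+d$. The objective of (2) is no larger at $\hat x$ than at $\bar x$. For a minimizer of (1), this follows from $\|\hat x\|\le\|\bar x\|$. Put $\alpha=1/\nu$ and
$$u_j=\operatorname{sign}(\bar x_j)\max\{1,\alpha|\bar x_j|\}\ \ (j\in T),\qquad u_{T^c}=0,\qquad w_2=\alpha\gamma s_2.$$
Convexity of $F_\nu$ gives (6) with $T'=T$. Choose $w_1\in\mathbb Rg_1$ so that $\langle w,g\rangle=\langle u,\bar x\rangle$. Then
$$M_1\|w\|^2=M_1\left[\frac{(\langle u,\bar x\rangle-\alpha\gamma\langle s_2,g_2\rangle)^2}{\|g_1\|^2}+\alpha^2\gamma^2M_2\right].\tag{8}$$

First insert the nominal values: $\alpha=\alpha_*$, $\gamma=\mu/(\kappa M)$, and (7). Equation (3) gives $\langle u,\bar x\rangle=\alpha_*I/\kappa$. Hence (8) equals $pI\alpha_*^2/\kappa^2=(p/I)\langle u,\bar x\rangle^2$. By (4) with $a=\alpha_*$,
$$\|Pu\|^2+M_1\|w\|^2=K_*.$$

Passing to the actual values changes $u$ by at most $|\alpha-\alpha_*|\le C\delta'\alpha_*$ in norm. It changes (8) by at most $C\delta'\alpha_*^2$. Since $\alpha_*^2\le\kappa K_*/p$, we obtain
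$$\|Pu\|^2+M_1\|w\|^2\le(1+C\delta')K_*.$$
Take $t$ attaining $\Delta(K_*)$. For small $\delta'$, the left side of (5) is at most $(1+C\delta')\Delta(K_*)\le(1-\varepsilon/4)M_1$. Lemma 2 and $\|\Phi_1d\|\le4\sigma\sqrt{M_1}$ now give $\|d\|\le C\sigma$. ∎

**Theorem 2.** Suppose Assumptions 1 and 2 hold and $\sigma=0$. Consider any of the following cases:

- (a) an arbitrary convex decoder, with $k=K_*$;
- (b) a convex decoder whose $H_y$ depends on its first argument only through $\|x\|_1$, with $k=K_1$;
- (c) a consistent convex decoder, with $k=K_0$.

If $M\le(1-\varepsilon)\Delta(k)/p$, the decoder recovers $\bar x$ with probability at most $Ce^{-c\Delta(k)}$.

*Proof.* Write $\Delta=\Delta(k)$ and $\Delta'=(1-\varepsilon/2)\Delta$. Put $I'=I$ in cases (a) and (b), and $I'=I_0$ in case (c). Let $\delta>0$ be small. "With high probability" means outside an event of probability $Ce^{-c\Delta}$.

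*Step 1: no convex loss has a better gradient than the linear loss.* Condition on $y$, and put $\Lambda(z)=H_y(\bar x,(y_1,z))$. The vector $g_2$ has a density, independent sub-Gaussian coordinates, and mean $\mu s_2$.

Recovery requires $\Lambda(g_2)<\infty$. Convex sets have null boundaries, and convex functions are differentiable almost everywhere inside their domains. So, almost surely on this event, $\Lambda$ is differentiable at $g_2$, and it is locally constant there if the gradient vanishes. Let $e=-\nabla\Lambda(g_2)/\|\nabla\Lambda(g_2)\|$ when this is defined, and let $e=0$ otherwise. In case (c), $e=0$.

Suppose $\langle e,g_2-\mu s_2\rangle\ge r>0$. By convexity,
$$\{z:\Lambda(z)\le\Lambda(g_2)\}\subseteq\{z:\langle e,z-\mu s_2\rangle\ge r\}.$$
Every such half-space has conditional probability at most $\exp(-cr^2)$. If $F$ is the conditional distribution function of $\Lambda(g_2)$, this says that $F(\Lambda(g_2))\le\exp(-cr^2)$. That event itself has probability at most $\exp(-cr^2)$. Hence, with high probability,
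$$\langle e,g_2\rangle\le m:=\mu\sqrt{M_2}+\delta\sqrt\Delta.$$

Put $W=\mathbb R^{M_1}\times\mathbb Re$ and $\tilde g=(g_1,me)$. Both $M_1$ and $\|g_1\|^2+\mu^2M_2$ are sums of bounded independent terms, as is $\|g_1\|^2$. Hoeffding's inequality gives, with high probability,
$$\dim W\le(1-3\varepsilon/4)\Delta,\qquad\|\tilde g\|^2\le I'\Delta'/p.\tag{9}$$
These objects depend only on $g$. We now fix $g$ satisfying these bounds.

*Step 2: recovery requires a certificate.* Let $Q$ be the convex hull of the signed permutations of $\bar x$. In case (b), use the $\ell_1$ ball of radius $\|\bar x\|_1$ instead. Then
$$H_y(x,z)\le H_y(\bar x,z)\quad\text{for all }x\in Q\text{ and all }z.\tag{10}$$
Let $\mathcal T$ and $\mathcal N$ be the tangent and normal cones of this polytope at $\bar x$. Put $\mathcal D=\mathcal N+\mathbb R_+\bar x$. Testing against sign changes and swaps shows that every $u\in\mathcal D$ is aligned. In particular, $\langle u,\bar x\rangle>0$ unless $u=0$, and $\mathcal D_1=\{u\in\mathcal D:\langle u,\bar x\rangle=1\}$ is compact.

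Suppose $\bar x$ is recovered. For $d\in\mathcal T\cap\ker\Phi_1$ and small $\eta>0$, (10) bounds the objective at $\bar x+\eta d$ by $\Lambda(g_2+\eta\Phi_2d)$.

- If $e\ne0$, optimality forces $\langle e,\Phi_2d\rangle\le0$ for all such $d$. Farkas' lemma gives $w_1$ with $\Phi_1^\top w_1+\Phi_2^\top e\in\mathcal N$.
- If $e=0$, uniqueness forces $\mathcal T\cap\ker\Phi_1=\{0\}$. Then $\mathcal N+\operatorname{range}\Phi_1^\top=\mathbb R^N$. So $\Phi_1^\top w_1\in\mathcal N+\bar x$ for some $w_1$, which must be nonzero.

In both cases there is a unit $w\in W$ with $\Phi^\top w\in\mathcal D$ and $\langle w,g\rangle\le\langle w,\tilde g\rangle$. Adding a nonnegative multiple of $\bar x$ gives
$$\langle w,\tilde g\rangle\bar x+PG^\top w\in\mathcal D.\tag{11}$$

*Step 3: a bound on every certificate.* For $u\in\mathcal D$ and $t=\|u_{T^c}\|_\infty$, we claim that
$$\|Pu_T\|^2+\frac p{I'}\langle u,\bar x\rangle^2\ge kt^2.\tag{12}$$

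- In case (a), (4) and alignment bound the left side below by $\sum_{j\in T}(t-a|\bar x_j|)_+^2+pa^2/\kappa\ge K_*t^2$.
- In case (b), $u_T=t'\operatorname{sign}(\bar x)+b\bar x$ with $t'\ge t$ and $b\ge0$. The left side is smallest at $b=0$, where it equals $K_1t'^2$.
- In case (c), the left side is $\|u_T\|^2+(p/I_0-1)\langle u,\bar x\rangle^2\ge K_0t^2$.

*Step 4: no certificate exists.* We may assume $W\ne\{0\}$, so $\tilde g\ne0$ almost surely. Apply Lemma 1 to
$$V=\min_w\max_d\Big\{\langle d,G^\top w\rangle-\langle w,\tilde g\rangle\max_{u\in\mathcal D_1}\langle u,d\rangle\Big\}.$$
Here $w\in W$ and $d\perp\bar x$ are unit vectors, and $\langle w,\tilde g\rangle\ge0$. Relation (11) implies $V\le0$. Let $h'\in W$ and $h\in\mathbb R^N$ be the Gaussian vectors paired with $w$ and $d$ in $V'$.

Write $\langle w,\tilde g\rangle=\theta\|\tilde g\|$ with $0\le\theta\le1$. With high probability, $\|h'\|^2\le\Delta'$ and the component of $h'$ along $\tilde g$ has length at most $\delta\sqrt\Delta$. Then, for all $w$,
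$$\langle h',w\rangle\ge-\sqrt{(1-\theta^2)\Delta'}-\delta\sqrt\Delta.$$

For $u\in\theta\|\tilde g\|\mathcal D_1$, (9), (12) and the definition of $\Delta$ give
$$K+\|Pu_T\|^2+\min\{(N-K)\psi(t),\Delta\}\ge\Delta-\theta^2\Delta'.$$
Also $\|u_T\|^2\le\|Pu_T\|^2+\Delta/p$. By Lemma 3, simultaneously for all these $\theta$ and $u$,
$$\|Ph-Pu\|^2\ge(1-\delta)(\Delta-\theta^2\Delta')-\delta(3+1/p)\Delta\ge(1-\theta^2)\Delta'+\varepsilon\Delta/4.$$
Thus $Ph$ lies outside the compact convex set $\theta\|\tilde g\|P\mathcal D_1$, and the maximum over $d$ in $V'$ is its distance from that set. Consequently,
$$V'\ge\min_\theta\Big\{\sqrt{(1-\theta^2)\Delta'+\varepsilon\Delta/4}-\sqrt{(1-\theta^2)\Delta'}\Big\}-\delta\sqrt\Delta\ge(\varepsilon/8-\delta)\sqrt\Delta.$$
Lemma 1 gives $V>0$ with high probability, which excludes (11). ∎

Theorems 1 and 2(a) identify $\Delta(K_*)/p$ as the sharp threshold for convex recovery. Since $K_*<K<K_0$, linear loss needs fewer unsaturated measurements than ordinary compressive sensing does, whereas consistent decoders need more.

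Symmetry was used only in (10). Consider a fixed objective $f(x)+\Lambda_y(\Phi x)$ with arbitrary convex $f$ and $\Lambda_y$. Inequality (10) holds at the signed permutation of $\bar x$ that maximizes $f$, so Theorem 2(a) applies to that signal.

## III. Fast Algorithms at and below the Convex Threshold

Problem (2) keeps the closed-form update that motivated [1]. With multiplier $\lambda$ and parameter $\rho>0$, ADMM repeats three steps:

1. Let $x$ be the projection of $z-\lambda/\rho$ onto the feasible set of (2). This set is affine when $\sigma=0$.
2. With $q=x+(\lambda+\gamma\Phi_2^\top s_2)/\rho$, set
$$z_j=\operatorname{sign}(q_j)\min\Big\{(|q_j|-\nu/\rho)_+,\ \frac{\rho|q_j|}{1+\rho}\Big\}.$$
3. Set $\lambda\leftarrow\lambda+\rho(x-z)$.

Because (2) is convex, these iterates converge to a minimizer [19]. For $\sigma=0$ and on the event in Theorem 1, they therefore converge to the global minimizer of the nonconvex problem (1).

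Only $\nu$ depends on the amplitudes, and (3) gives $2\sqrt{p/(\kappa N)}\le\nu_*\le I/\kappa$. When $\sigma=0$, one can solve (2) on a geometric grid of $O(\log N)$ values of $\nu$ and return the sparsest solution. One grid value satisfies Theorem 1. Moreover, $M_1>K$ by (5), and $\Phi_1$ has a density. So $\bar x$ is almost surely the only feasible $K$-sparse vector. Thus the threshold is attained without knowing $K$ or the amplitudes.

We next consider the signal model used in the experiments of [1]. Normalized independent Gaussian amplitudes almost surely satisfy Assumption 2 and the following one.

**Assumption 3.** The parameters $\tau,\sigma$ are fixed, $K\to\infty$, and $L=\log(N/K)\to\infty$. The empirical distribution of $\sqrt K|\bar x_j|$, $j\in T$, converges weakly to that of $|Z|$.

**Corollary 1.** Under Assumption 3, $\Delta(k)/(pKL)$ has a limit for $k=K_0,K_1,K_*$. As $p\to0$, these limits are respectively asymptotic to
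$$\frac{24}{\pi^2}\,p^{-3},\qquad\Big(2-\frac4\pi\Big)p^{-1},\qquad6^{1/3}p^{-2/3}.$$

*Proof.* We have $\mathbb P(|Z|>t+1)\le\psi(t)\le e^{-t^2/2}$. Taking $t^2=2L$ gives $\Delta(k)\le2K+2kL$. For fixed $\eta>0$, the ratio $(N-K)\psi(t)/(KL)$ tends to infinity uniformly over $t^2\le(2-\eta)L$. Hence $\Delta(k)\sim2kL$ whenever $k/K$ has a positive limit.

By Assumption 3 and $\|\bar x\|=1$, we have $\|\bar x\|_1^2/K\to2/\pi$. After rescaling $\alpha$ by $\sqrt K$, the minimization defining $K_*$ is over a bounded interval, so
$$K_*/K\to\min_{\alpha\ge0}\{\mathbb E(1-\alpha|Z|)_+^2+p\alpha^2/\kappa\}.$$
As $p\to0$, $I_0\sim\pi p^3/6$ and $I,\kappa\to2/\pi$. This gives the first two rates. In the last minimum, the optimal $\alpha$ tends to infinity, and $\mathbb E(1-\alpha|Z|)_+^2\sim\sqrt{2/\pi}/(3\alpha)$. The minimum is therefore asymptotic to $(3p/4)^{1/3}$, which gives the third rate. ∎

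To go below the convex threshold, the weights of the linear loss can be updated using the current estimate. Algorithm 1 does this with the binary iterative hard thresholding step [20], [21], and it finishes with modified-CS [22]. The new elements are the schedule and its analysis. The measurements are nonadaptive and are simply divided into batches.

**Algorithm 1.** Let $C_1,C_2$ be large absolute constants. Put $r_j=2\cdot8^{-j}$ and $\ell_j=4^{-j-2}$. Start from any unit vector $x^0$.

1. For $j=0,1,\dots$, while $r_j>p$, take $m_j=\lceil C_12^jKL\rceil$ new measurements and set
$$v=x^j+\frac{\sqrt{\pi/2}}{m_j}\sum_i\big(\operatorname{sign}y_i-\operatorname{sign}\phi_i^\top x^j\big)\phi_i,$$
$$S=\{i:|v_i|>\ell_j/\sqrt K\},\qquad x^{j+1}=v_S/\|v_S\|.$$
2. Take $m=\lceil C_2p^{-1/3}KL\rceil$ new measurements. Using this batch and the last $S$, minimize $\|x_{S^c}\|_1$ subject to $\|\Phi_1x-y_1\|\le2\sigma\sqrt{M_1}$.
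3. Return the normalized minimizer $\hat x$.

**Theorem 3.** Suppose Assumptions 1 and 3 hold.

(a) There are absolute constants $C_0\ge1$ and $c_0\in(0,1]$ with the following property. If $p\le1/2$ and $\sigma\le c_0p$, Algorithm 1 uses at most $C_0p^{-1/3}KL$ measurements, and $\|\hat x-\bar x\|\le C_0\sigma$ with probability tending to one.

(b) For all $B\ge1$ and $\beta\in(0,1]$, there are $c,p_0>0$ with the following property. Let $p\le p_0$, $\sigma=\beta p$ and $M\le cp^{-1/3}KL$, and permute the coordinates of $\bar x$ uniformly at random. For large $K$, every estimator has error greater than $B\sigma$ with probability at least $1/2$.

*Proof of (a).* The batch sizes form a geometric series, and $r_j>p$ implies $2^j<(2/p)^{1/3}$. This proves the bound on their total. The number of rounds is fixed, so it suffices to establish each event below with probability tending to one.

We show by induction that $\|x^j-\bar x\|\le r_j$. Condition on earlier batches, and put $\ell=\ell_j$ and $\theta=\ell/\sqrt K$. The mean of $v$ is $x'=\bar x/\sqrt{1+\sigma^2}$. The probability that the two signs in a summand differ is the angle between $(\bar x,\sigma)$ and $(x^j,0)$, divided by $\pi$. This is at most $r_j/2+\sigma/\pi\le r_j$. So at most $2r_jm_j$ summands are nonzero.

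The component of $v$ in $\operatorname{span}(\bar x,x^j)$ has variance $O(1/m_j)$. The orthogonal components of the $\phi_i$ are independent of the signs. Therefore
$$v=x'+bh+o_{\mathbb P}(1),\qquad b^2\le4\pi r_j/m_j\le\theta^2/(8L),$$
where $h$ is standard Gaussian and independent of $b$, and the remainder is measured in norm. The last inequality holds for large $C_1$.

Let $z$ vanish on $T$ and equal $bh$ clipped to $[-\theta/2,\theta/2]$ elsewhere. Given $b$,
$$\mathbb E\|bh-z\|^2\le b^2\big(K+N\psi(\sqrt{2L})\big)\le2Kb^2\to0.$$
Thus $v=x'+z+e$ with $\|e\|\to0$ in probability.

Call $i$ bad if $|e_i|>\theta/2$. There are $o(K)$ bad indices. Every $i\in S\setminus T$ is bad and has $|v_i|\le2|e_i|$. An index in $T\setminus S$ has $|x'_i|\le3|e_i|$ if it is bad, and $|\bar x_i|\le2\theta$ otherwise. By Assumption 3, at most $(1.6\ell+o(1))K$ nonzero entries are that small. Hence
$$|S\cup T|\le2K,\qquad|T\setminus S|\le2\ell K,\qquad\max\{\|\bar x_{T\setminus S}\|,\|v_S-x'\|\}\le3\ell^{3/2}.$$
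Normalization gives $\|x^{j+1}-\bar x\|\le7\ell^{3/2}\le16\ell^{3/2}=r_{j+1}$, completing the induction.

In the last round $16\ell^{3/2}\le p$. Thus $|T\setminus S|\le k:=p^{2/3}K$ and $\|\bar x_{T\setminus S}\|\le p$. In the final batch, $\bar x$ is feasible as in Theorem 1, and the law of large numbers gives
$$pm/2\le M_1\le2pm,\qquad\|g_1\|^2\ge cp^3m$$
with an absolute $c>0$. For the second bound, use $\sigma\le p\le\tau<1$ and count the rows with $\tau/4<g_i<\tau/2$ and $|n_i|\le\tau/2$.

Apply Lemma 2 with
$$T'=S\cup T,\quad u=\operatorname{sign}(\bar x_{T\setminus S}),\quad w_1=\frac{\langle u,\bar x\rangle}{\|g_1\|^2}g_1,\quad w_2=0,\quad t^2=2L.$$
Since $\langle u,\bar x\rangle^2\le kp^2$, the left side of (5) is at most $3K+CkL$, with $C$ absolute. For large $C_2$, this is eventually at most $M_1/2$. Every minimizer $\bar x+d$ satisfies (6), so
$$\|Pd\|\le C\sigma,\qquad|\langle\bar x,d\rangle|\le C\sigma/p\le1/2$$
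if $c_0$ is small. Its angle with $\bar x$ is then at most $2C\sigma$, which proves (a). ∎

*Proof of (b).* Constants may now depend on $B$ and $\beta$. Put $\ell=(8Bp)^{2/3}$ and $\theta=\ell/\sqrt K$. Let $k$ count the entries with magnitude in $[\theta,2\theta]$. For small $p$ and large $K$, we have $\ell K/4\le k\le\ell K$. These entries have total norm $r\le16Bp\le1/2$.

Reveal to the estimator the vector $x^\circ$ obtained by setting these entries to zero. Their positions remain uniformly random among the $N-K+k$ zeros of $x^\circ$.

Fix an estimate $\hat x$. Let $\hat S$ consist of the zeros of $x^\circ$ at which $|\hat x_i|>\theta/2$. If $\|\hat x-\bar x\|\le Bp\le\theta\sqrt k/4$, then at most $k/4$ positions are misclassified. So $|\hat S|\le5k/4$, and $\hat S$ contains at least $3k/4$ of the hidden positions. For fixed $\hat x$ and large $K$, this has probability at most
$$2^k(3K/N)^{3k/4}\le e^{-kL/2}.$$
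Let $\mathcal I$ be the mutual information between $\bar x$ and $(\Phi,y)$ given $x^\circ$. Fano's inequality bounds the success probability by $2(\mathcal I+\log2)/(kL)$.

Using the observations generated by $x^\circ$ as a reference law gives $\mathcal I\le M\,\mathbb ED(z,v)$. Here $D(z,v)$ is the Kullback–Leibler divergence of the law of $\operatorname{clip}(z+v+n)$ from that of $\operatorname{clip}(z+n)$. The variables $z,v,n$ are independent centered Gaussians with variances $1-r^2$, $r^2$ and $\sigma^2$.

For $|z|\le\tau$, data processing gives $\mathbb E_vD\le r^2/(2\sigma^2)\le C$.

For $z>\tau$, replacing $\operatorname{clip}$ by $\min\{\cdot,\tau\}$ can only increase the divergence. The unclipped log-likelihood ratio is $\Xi=vn/\sigma^2+v^2/(2\sigma^2)$, and $\mathbb E\Xi^2\le C$. The atom at $\tau$ contributes at most $-\log\mathbb P(z+n\ge\tau)\le2\mathbb P(z+n<\tau)$. By Cauchy–Schwarz,
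$$\mathbb E_vD\le\mathbb E[\Xi;\,z+v+n<\tau]+2\mathbb P(z+n<\tau)\le C\exp\Big(-\frac{(z-\tau)^2}{4(r^2+\sigma^2)}\Big).$$
The case $z<-\tau$ is symmetric.

The density of $z$ is at most one, so $\mathcal I\le CM(\tau+r+\sigma)\le CpM$. Since $k\ge p^{2/3}K$, the success probability is at most $2Cc+o(1)$. This is below $1/2$ for small $c$. ∎

Taking $B=C_0$ and $\beta=c_0$ shows that the two orders match. Part (b) concerns stable recovery. Without noise, exhaustive search needs only $K+1$ unsaturated measurements.

## IV. Numerical Comparison

Table I gives approximate values of $\Delta(k)/(pN)$ for Gaussian amplitudes as $N\to\infty$ with $K/N=0.1$. They are evaluations of the formulas, not simulations. Without saturation the value is $0.33$.

**Table I.** Necessary number of measurements, divided by $N$.

| Decoder class | $p=0.5$ | $p=0.1$ |
|---|---|---|
| Consistent loss, any symmetric convex penalty | 1.2 | 9.6 |
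| Any convex loss, $\ell_1$ penalty | 0.58 | 2.4 |
| All convex decoders, attained by (1) and (2) | 0.58 | 2.3 |

At these saturation levels, most of the gain comes from the loss. By Corollary 1, the further gain from MCP grows without bound as $p\to0$ for very sparse signals.

## V. Conclusion

For a fixed signal with distinct magnitudes and Gaussian sensing, exact convex recovery from saturated measurements has the sharp threshold $\Delta(K_*)/p$. Linear loss with MCP attains it through a tight convex relaxation. For Gaussian amplitudes under heavy saturation, the overhead over $K\log(N/K)$ has order at least $p^{-3}$ for consistent convex decoders. It has order $p^{-2/3}$ for the best convex decoder, and $p^{-1/3}$ for the best stable decoder.

## Appendix: Proofs of Lemmas 2 and 3

We use Gaussian concentration for Lipschitz functions throughout. Bounded values of $M_1$ or $\Delta$ are covered by increasing $C$.

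*Proof of Lemma 2.* Put $a=t\|w\|$, $\omega=\sqrt{1-a^2}$, and
$$R^2=|T'|+(N-|T'|)\psi(t)+t^2\|Pu\|^2.$$
Condition (5) gives $a^2\le1-\zeta$ and $R^2\le(\omega^2-\zeta)M_1$. Hence $\omega\sqrt{M_1}-R\ge\zeta\sqrt{M_1}/2$.

Let $\Pi$ project $\mathbb R^{M_1}$ onto $g_1^\perp$, and put $A=\Pi G_1$. Then $APd=\Pi\Phi_1d$. Since $w_1\in\mathbb Rg_1$, we can write $tG^\top w=a\xi$, with $\xi$ standard Gaussian and independent of $A$. Using $\langle w,g\rangle=\langle u,\bar x\rangle$, define
$$D(d)=t\big(\langle u,d\rangle+\|d_{T'^c}\|_1-\langle w,\Phi d\rangle\big)=t\langle Pu,d\rangle+t\|d_{T'^c}\|_1-a\langle\xi,Pd\rangle.$$
Then $D(d)=D(Pd)$, and (6) implies $D(d)\le a\|\Phi_1d\|$.

Let $\mathcal B=\{z:z_{T'}=0,\ \|z\|_\infty\le t\}$. Conditionally on $\xi$, apply Lemma 1 to $V=\min_d\{\|Ad\|+D(d)/\omega\}$ over unit vectors $d\perp\bar x$. The comparison variable satisfies
$$\omega V'=\omega\|h'\|+\min_d\{\omega\langle h,d\rangle+D(d)\}\ge\omega\|h'\|-\operatorname{dist}(a\xi-\omega h,\ tPu+\mathcal B),$$
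where $h'$ has dimension $M_1-1$.

The vector $a\xi-\omega h$ is standard Gaussian, so the distance has second moment $R^2$. After averaging over $\xi$, concentration and Lemma 1 give $\omega V\ge\zeta\sqrt{M_1}/4$ with the required probability. Thus (6) implies
$$\tfrac14\zeta\sqrt{M_1}\,\|Pd\|\le\omega\|APd\|+D(d)\le2\|\Phi_1d\|.\tag{13}$$

It remains to bound $\langle\bar x,d\rangle$. Put $\xi'=G_1^\top g_1/\|g_1\|$. With the required probability, both $\xi$ and $\xi'$ are within distance $2\sqrt{M_1}$ of $\mathcal B$. For $z\in\{\xi,\xi'\}$, this gives
$$|\langle z,Pd\rangle|\le t\|d_{T'^c}\|_1+2\sqrt{M_1}\,\|Pd\|.\tag{14}$$
Using (14) for $\xi$, then $t\|Pu\|\le\sqrt{M_1}$ and (13), we obtain
$$(1-a)\,t\|d_{T'^c}\|_1\le D(d)+3\sqrt{M_1}\,\|Pd\|\le C\|\Phi_1d\|.$$
Here $1-a\ge\zeta/2$. Finally,
$$\|g_1\|\langle\bar x,d\rangle=\frac{\langle g_1,\Phi_1d\rangle}{\|g_1\|}-\langle\xi',Pd\rangle,$$
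and (14) for $\xi'$ completes the proof. ∎

*Proof of Lemma 3.* Since $\bar x$ is supported on $T$,
$$\|Ph-Pu\|^2\ge\|Ph_T\|^2+\|Pu_T\|^2-2\langle Ph_T,u_T\rangle+\sum_{j\notin T}(|h_j|-t)_+^2.$$
We bound the three random terms, each with probability at least $1-Ce^{-c\Delta}$.

First, $\|Ph_T\|^2$ is chi-squared with $K-1$ degrees of freedom. It is therefore at least $K-\delta\Delta$.

Second, after a fixed signed permutation, every aligned $u_T$ is a nondecreasing sequence. The projection of $h_T$ onto the cone of such sequences has expected squared norm $1+\frac12+\dots+\frac1K\le1+\log\Delta$ [11]. Concentration of this norm and of $\langle h,\bar x\rangle$ gives, for all aligned $u$,
$$2\langle Ph_T,u_T\rangle\le2\delta\sqrt\Delta\,\|u_T\|\le\delta\Delta+\delta\|u_T\|^2.$$

Third, consider the positive multiples $\ell$ of $\delta\Delta/2$ not exceeding $\min\{N-K,\Delta\}$. There are at most $2/\delta$ of them. Choose $t_\ell$ with $(N-K)\psi(t_\ell)=\ell$. At $t_\ell$, the last sum has mean $\ell$ and is the square of a 1-Lipschitz function. So it is at least $\ell-\delta\Delta/2$. By monotonicity, for every $t\ge0$ the sum is at least $\min\{(N-K)\psi(t),\Delta\}-\delta\Delta$.

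Combining the three bounds proves the lemma. ∎
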